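\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[authoryear,round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\Weigh}{\texttt{Weigh}}
\newcommand{\AdaMix}{\texttt{AdaMix}}
\newcommand{\ExactIHM}{\texttt{ExactIHM}}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}

\title{\bf Private Least Squares with No Error Beyond Deleting a Few Rows, in Input-Sparsity Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

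\begin{abstract}
Differentially private (DP) algorithms for least squares, including the fast sketching method of \citet{fastmix}, calibrate their noise to a common bound on the residuals. Every coefficient then pays for the noisiest part of the data. We give an $(\eps,\delta)$-DP algorithm whose output is instead the \emph{exact} least-squares solution of its input with $K$ rows deleted or down-weighted, up to a ridge and a tolerance that enter only logarithmically. Its error is therefore at most the effect of deleting $K$ rows, in every norm and for every coefficient at once. For arbitrary responses, $K$ is $\Ot(d/\eps)$ plus the number of high-leverage rows, and it never exceeds $\Ot(d^2/\eps)$. For Gaussian covariates with any covariance, $K=\Ot(d/\eps)$ already with $\Ot(d^{3/2}/\eps)$ rows. We prove that $K=\Omega(d/\eps)$ is necessary however small the leverage is. The algorithm runs in time $\Ot(\nnz(X)+d^{\omega})$, which matches non-private sketching solvers up to logarithmic factors.
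\end{abstract}

\section{Introduction}

Randomized sketching solves an $n\times d$ least-squares problem to high precision in time $\Ot(\nnz(X)+d^\omega)$, where $\nnz(X)$ counts the nonzero entries of the design and $\omega$ is the exponent of matrix multiplication \citep{cw13,cohen16}. Gaussian sketches also provide differential privacy \citep{blocki12,sheffet19,gaussmix}, and they underlie the iterative Hessian mixing (IHM) algorithm for private ordinary least squares, or DP-OLS \citep{ihm}. \citet{fastmix} accelerated IHM with a Hadamard transform. In favorable regimes their algorithm takes time $\Ot(nd+d^3)$, at some cost in accuracy. They ask whether a private sketch can exploit sparsity, and whether it can adapt to the matrix being sketched.

Speed is one of two differences between private and non-private solvers. The other is the meaning of the output. IHM, its fast version and AdaSSP \citep{wang18} guarantee a small excess loss, in terms of norm bounds and eigenvalues. The estimator of \citet{issp} removes the dependence on conditioning, but its noise is still proportional to a bound on all residuals. Such guarantees can be far too weak for a particular coefficient. If one subpopulation is measured precisely and another is noisy, the noise required by the second swamps what the data say about the first.

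Applied statistics has a more discriminating standard: a finding is credible if it survives the removal of a few observations \citep{bgm20}. It is also a natural standard for privacy, because a private algorithm cannot reliably distinguish a dataset from one with $1/\eps$ rows removed. One would like every such finding to hold for the private estimate. This leads to the following question.
\begin{center}
\emph{Can a fast private algorithm return the exact least-squares solution of almost all of the data?}
\end{center}

Generic mechanisms with guarantees of this kind search over nearby datasets \citep{ad20,fdy22,lrss25}. For least squares that search is intractable: under the exponential time hypothesis, no $n^{o(d)}$-time algorithm computes how much of the data must be removed to make a coefficient vanish \citep{mr23}. We answer the question without carrying out the search.

\subsection{Our Contributions}

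Our main result, Theorem~\ref{thm:main}, is a DP algorithm that runs in time $\Ot(\nnz(X)+d^\omega)$ and returns the weighted least-squares solution for some weights $w\in[0,1]^n$ with $\sum_i(1-w_i)\le K$. It needs no model for the responses and no estimate of the residual scale, the condition number or the norm of the solution. On designs of low leverage $K=\Ot(d/\eps)$, which is optimal up to logarithmic factors (Theorem~\ref{thm:lower}). On the worst designs we obtain only $K=\Ot(d^2/\eps)$, and we do not know whether that is tight. To our knowledge, no earlier polynomial-time algorithm for DP-OLS has this guarantee for any $K$ polynomial in $d/\eps$. The result extends to smooth, strongly convex losses of a linear prediction (Theorem~\ref{thm:smooth}).

The proof has two parts. Section~\ref{s:mix} gives a Gaussian sketching mechanism that adapts to its input. It releases a sum of vectors in such a way that the privacy noise is itself a small reweighting of those vectors. Section~\ref{s:ols} shows how to make a whole sequence of such sums, taken at different iterates, consistent with a single reweighting of the data.

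\section{Problem Setup and Background}

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|z\|_A=(z^\top Az)^{1/2}$. The map $\clip_s$ truncates each coordinate to $[-s,s]$. Runtimes count real arithmetic operations and draws of standard Gaussians, and we assume $\nnz(X)\ge n$.

\paragraph{Problem Setup.}
A dataset $(X,Y)$ has rows $(x_i,y_i)\in\R^d\times\R$ for $i\in[n]$, with $\|x_i\|\le1$ and $|y_i|\le1$. Fix $\eps,\delta\in(0,1]$, a ridge $\lambda\in(0,1]$ and a tolerance $\nu\in(0,1]$. For $w\in[0,1]^n$ let
\[
\theta(w)=\operatorname*{argmin}_\theta\ \sum_{i}w_i(y_i-x_i^\top\theta)^2+\lambda\|\theta\|^2 .
\]
We write $\theta_S$ when $w$ is the indicator of $S\subseteq[n]$, and $\theta^\star=\theta_{[n]}$. For a large universal constant $C_0$, put
\[
\Lambda=\Big\lceil\log_2\frac{C_0\,nd}{\eps\delta\lambda\nu}\Big\rceil,\qquad B=2^\Lambda .
\]
The notation $\Ot$ hides powers of $\Lambda$. The ridge only makes $\theta(w)$ well defined, and both $\lambda$ and $\nu$ can be taken to be tiny. For the same reason, rescaling the data by a crude overestimate of their size costs only logarithmic factors.

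\begin{defn}
A vector $\widehat\theta$ is a \emph{$K$-solution} if $\|\widehat\theta-\theta(w)\|\le\nu$ for some $w\in[0,1]^n$ with $\sum_i(1-w_i)\le K$.
\end{defn}

The weights appear only in the analysis and are never released. The next lemma, proved in Appendix~\ref{app:aux}, relates them to actual deletions.

\begin{lem}\label{lem:hull}
The weights of a $K$-solution $\widehat\theta$ can be chosen with at most $K$ zeros, at most $d$ fractional entries, and all other entries equal to $1$. Moreover, $\widehat\theta$ is within distance $\nu$ of the convex hull of $\{\theta_S:|S|\ge n-K-d\}$. In particular,
\begin{equation}\label{eq:alldirections}
|z^\top(\widehat\theta-\theta^\star)|\le\max_{|S|\ge n-K-d}|z^\top(\theta_S-\theta^\star)|+\nu\|z\|\qquad\text{for all }z\in\R^d .
\end{equation}
\end{lem}

Thus any convex statement about the coefficients that survives $K+d$ deletions holds for $\widehat\theta$, up to $\nu$. Examples are a sign, an interval for a contrast, and an error bound in any norm. A guarantee on the value of the loss, even of a trimmed loss, does not imply this.

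\subsection{Differential Privacy}

As in \citet{fastmix}, two datasets are neighbors if one is obtained from the other by replacing a row with zero.

\begin{defn}[\citealp{dmns06}]
A mechanism $\mathcal M$ is $(\eps,\delta)$-DP if $\Pr(\mathcal M(D)\in\mathcal S)\le e^\eps\Pr(\mathcal M(D')\in\mathcal S)+\delta$ for all neighbors $D,D'$ and all measurable $\mathcal S$.
\end{defn}

We use two facts about the R\'enyi divergence $D_\alpha$ \citep{mironov17}. Uniform bounds on $D_\alpha$ add under adaptive composition. If $D_\alpha(\mathbb P\|\mathbb Q)\le r$, then $\mathbb P(\mathcal S)\le e^{r+\log(1/\beta)/(\alpha-1)}\mathbb Q(\mathcal S)+\beta$ for every $\mathcal S$ and $\beta\in(0,1)$.

\subsection{Leverage, Coherence and Fast Solvers}

Let $P=X(X^\top X+\lambda I)^{-1}X^\top$, so that $0\preceq P\preceq I$. The \emph{leverage} of row $i$ is $P_{ii}$. Following \citet{tropp04}, define the \emph{cumulative coherence}
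\[
\mu_k(X)=\max_i\ \max_{|J|\le k}\ \sum_{j\in J}|P_{ij}|\ \le\ k\max_iP_{ii}.
\]
Let $m_\tau(X)$ be the least number of rows whose removal leaves a matrix with all leverages at most $\tau$.

The following is obtained by using a sparse subspace embedding as a preconditioner.

\begin{prop}[\citealp{cw13,cohen16}]\label{prop:solver}
Let $M\in\R^{n\times d}$, $\gamma>0$, $A=\gamma I+M^\top M$, $z\in\R^d$ and $\eta\in(0,1/2)$. In time $(\nnz(M)+n+d^\omega)\operatorname{polylog}(nd/\eta)$ one can compute $x$ such that $\|x-A^{-1}z\|_A\le\eta\|A^{-1}z\|_A$ with probability at least $1-\eta$.
\end{prop}

\subsection{Differential Privacy via Gaussian Sketches}

One row of the Gaussian mixing mechanism is $M^\top\mathsf g+\sqrt\gamma\,\xi$, with $\mathsf g$ and $\xi$ standard Gaussian. Its law is $\N(0,A)$ for $A=\gamma I+M^\top M$. It is private when each row of $M$ changes $A$ by a small relative amount \citep{blocki12,gaussmix}, and the same is true of $\N(0,A^{-1})$ \citep{sheffet19}. We need a version that allows a change in the mean and a small probability of failure. Throughout, we fix
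\begin{equation}\label{eq:params}
\rho=\frac{\eps}{150\Lambda^2},\qquad \tau_0=\frac{\rho}{6\sqrt\Lambda},\qquad \sigma=\frac{\sqrt{\tau_0}}{\rho},\qquad k=\Big\lceil\frac{100\,d\Lambda}{\tau_0}\Big\rceil=O\Big(\frac{d\Lambda^{7/2}}{\eps}\Big).
\end{equation}
Since $C_0$ is large, $8k\le B^2$. Call $\N(m,C)$ and $\N(m',C')$ \emph{close} if $C'-C$ has rank at most one, $(1-\rho)C\preceq C'\preceq(1-\rho)^{-1}C$, and $\|m-m'\|_{C^{-1}}\le\rho$.

\begin{lem}\label{lem:comp}
Suppose an algorithm releases a sequence of $N\le\eps^2/(36\Lambda\rho^2)$ vectors, each Gaussian given the earlier ones. Fix datasets $D,D'$ and declare some prefixes of the sequence good. Assume that after any good prefix the laws of the next release on $D$ and $D'$ are close. Assume also that, on $D$, all prefixes are good with probability at least $1-1/B$. Then the laws of the sequence on $D$ and $D'$ satisfy the $(\eps,12/B)$-DP inequality in both directions.
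\end{lem}

The proof is in Appendix~\ref{app:aux}. With \eqref{eq:params}, the lemma allows $625\Lambda^3$ releases.

\section{The Adaptive Mixing Mechanism}\label{s:mix}

We first consider the private release of $\sum_iv_i$, where $v_i$ belongs to individual $i$ and $\|v_i\|\le1$. The noise must be wide enough to hide each $v_i$. It must also be narrow enough to equal a small reweighting of the $v_i$. Its covariance should therefore describe an ellipsoid that tightly encloses most of the vectors.

We never release this ellipsoid. Each row only needs to know its own length in the ellipsoid's norm, and a Gaussian sketch with $O(\Lambda)$ rows tells it that. Algorithm~\ref{alg:weigh} maintains a scale $u_i$ and a share $c_i$ of the covariance for each row. A row that lies well inside the ellipsoid doubles its scale. Any other row doubles its share.

\begin{algorithm}[ht]
\caption{\Weigh$(v_1,\dots,v_n;\gamma,\tau,c)$}\label{alg:weigh}
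\begin{algorithmic}[1]
\Require Vectors with $\|v_i\|\le1$; ridge $\gamma$ and level $\tau$ with $\gamma\tau\ge B^{-6}$; initial share $c\in\{B^{-3},1\}$.
\State Set $u_i\gets B^{-3}$ and $c_i\gets c$ for all $i$. Let $A$ always denote $\gamma I+\sum_ic_iu_i^2v_iv_i^\top$.
\For{$6\Lambda$ rounds}
\State Release $30\Lambda$ independent vectors $\mathsf z_l\sim\N(0,A^{-1})$.
\State For each $i$, let $\widehat q_i$ be the average of $(u_iv_i^\top\mathsf z_l)^2$ over $l$.
\State For each $i$, set $u_i\gets\min\{1,2u_i\}$ if $\widehat q_i\le\tau/8$, and $c_i\gets\min\{1,2c_i\}$ otherwise.
\EndFor
\State \textbf{Output:} $(u_i,c_i)_{i\in[n]}$, which are not released.
\end{algorithmic}
\end{algorithm}

Let $q_i=u_i^2v_i^\top A^{-1}v_i$. We call a round \emph{accurate} if $q_i/2\le\widehat q_i\le2q_i$ for all $i$.

\begin{lem}\label{lem:weigh}
As long as all completed rounds of \Weigh\ are accurate, $q_i\le\tau$ for every $i$. If all rounds are accurate, the output satisfies the following.
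\begin{enumerate}
\item If $c=B^{-3}$, then $\sum_ic_i\le1+96d\Lambda/\tau$, and $u_i<1$ implies $c_i=1$.
\item If $c=1$, $\gamma=\lambda$ and $v_i=x_i$, then at most $\min\{m_{\tau/16}(X),\,32d/\tau\}$ rows have $u_i<1$.
\end{enumerate}
\end{lem}

\noindent\textbf{Proof Sketch}\quad The matrix $A$ only grows, so $q_i$ can increase only when row $i$ doubles its own scale. The identity $\sum_ic_iq_i=d-\gamma\operatorname{tr}A^{-1}$ limits the total share of the rows that do not. The full proof is in Appendix~\ref{app:mix}.

\medskip
Algorithm~\ref{alg:mix} adds one row of a Gaussian sketch of the reweighted vectors to their sum. It first lowers the weight of each row by half of its share, which leaves room for the noise to move that weight in either direction.

\begin{algorithm}[ht]
\caption{\AdaMix$(v_1,\dots,v_n)$}\label{alg:mix}
\begin{algorithmic}[1]
\State $(u_i,c_i)_i\gets\Weigh(v_1,\dots,v_n;B^{-4},\tau_0,B^{-3})$.
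\State Draw $\mathsf g\sim\N(0,I_n)$ and $\xi\sim\N(0,I_d)$.
\State \textbf{Output:} $\sum_iu_i(1-c_i/2)v_i+\sigma\big(\sum_i\mathsf g_i\sqrt{c_i}\,u_iv_i+B^{-2}\xi\big)$, which is released.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:mix}
Let $V$ be a matrix with rows $v_i$ of norm at most $1$. \AdaMix\ has an $(\eps,\delta)$-DP implementation that runs in time $\Ot(\nnz(V)+n+d^\omega)$. With probability at least $1-\delta$, its output equals
\begin{equation}\label{eq:mix}
\sum_iw_iv_i+e,\qquad\text{where}\quad w\in[0,1]^n,\quad\sum_i(1-w_i)\le k,\quad\|e\|\le1/B .
\end{equation}
\end{thm}

\noindent\textbf{Proof Sketch}\quad Given the releases, the state of a row depends on no other row. Removing a row therefore changes $A$ by a single rank-one term, which is small by Lemma~\ref{lem:weigh}. For accuracy, write the noise as $A\mathsf z$ and expand $A$. This changes the weight of row $i$ by at most $c_iu_i/2$. The full proof is in Appendix~\ref{app:mix}.

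\paragraph{Comparison to Existing Literature.}
The mechanism combines several known ideas. Gaussian estimates of leverage are due to \citet{ss11}, and reweighting rows to bound their leverage to \citet{clmmps15}. The shares play the role of John ellipsoid weights, which \citet{ccly19} also compute with sketches, and the doubling rule recalls \citet{clarkson95}. \citet{ntz13} shape Gaussian noise by an ellipsoid enclosing a public domain. Noise with a secret, data-dependent covariance is used by \citet{bhs23} and \citet{kdh23}, whose algorithms halt on data with many outliers. Letting each individual update a hidden state from public messages is the billboard technique of \citet{hsu14}.

\section{Application: Fast and Exact DP-OLS}\label{s:ols}

There are two obvious ways to apply \AdaMix\ to regression, and neither is enough. Applying it to the entries of $x_ix_i^\top$ and $y_ix_i$ works in dimension $\Theta(d^2)$. This deletes order $d^2/\eps$ rows even on designs of low leverage, and Theorem~\ref{thm:lower} shows that this route cannot do better. Applying it to the gradient in each step of IHM gives the exact gradient of a reweighted problem, but of a different one in each step, so the iterates need not converge to the solution of any of them.

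Our algorithm sends each part of a residual through \AdaMix\ only once. It uses clipping levels $s_t$ that halve in each iteration, and splits the residual vector as $r_t=\clip_{s_t}(r_t)+a_t$. The clipped part is small, so it can be measured again in every iteration with ordinary Gaussian noise that vanishes with $s_t$. For the excess $a_t$ we keep a public running total $b_t$ of its contribution to the gradient, and pass only the increment $a_t-a_{t-1}$ to \AdaMix.

The point of this split is that the increments of a row all have the same sign, and add up to its final residual within $O(s_T)$. Each increment receives its own weight in $[0,1]$. The whole residual then receives a convex combination of these weights, which is again in $[0,1]$.

Algorithm~\ref{alg:main} gives the details. It uses the projection $\Pi_H(z;E)=Ez/\max\{E,\|z\|_H\}$ and one of the two leverage levels
\[
\tau_-=\frac1{8k}=\widetilde\Theta\Big(\frac\eps d\Big),\qquad \tau_+=\frac1{40}\sqrt{\frac{\tau_0}k}=\widetilde\Theta\Big(\frac\eps{\sqrt d}\Big).
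\]
Since $k\tau_0\ge100$, we have $\tau_-\le\tau_+\le\tau_0/400$.

\begin{algorithm}[ht]
\caption{\ExactIHM}\label{alg:main}
\begin{algorithmic}[1]
\Require Dataset $(X,Y)$; level $\tau\in\{\tau_-,\tau_+\}$.
\State $(u_i,c_i)_i\gets\Weigh(x_1,\dots,x_n;\lambda,\tau,1)$.\label{line:cap}
\State Let $(\bar X,\bar Y)$ have rows $(\bar x_i,\bar y_i)=u_i(x_i,y_i)$, and let $H=\lambda I+\bar X^\top\bar X$.
\State Set $\theta_0\gets0$, $b_{-1}\gets0$, $a_{-1}\gets0$, $T\gets2\Lambda$ and $s_t\gets8\sqrt n\,2^{-t}$.
\For{$t=0,\dots,T-1$}
\State $r_t\gets\bar Y-\bar X\theta_t$ and $a_t\gets r_t-\clip_{s_t}(r_t)$.\label{line:split}
\State $p_t\gets\clip_1\big((a_t-a_{t-1})/(2s_t)\big)$.\label{line:inc}
\State $b_t\gets b_{t-1}+2s_t\cdot\AdaMix(p_{t,1}\bar x_1,\dots,p_{t,n}\bar x_n)$.
\State $\Delta_t\gets H^{-1}\big(b_t+\bar X^\top(r_t-a_t)-\lambda\theta_t\big)$.
\State Release $\theta_{t+1}\sim\N\big(\theta_t+\Pi_H(\Delta_t;4\sqrt k\,s_t),\ \sigma^2s_t^2H^{-1}\big)$.\label{line:step}
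\EndFor
\State \textbf{Output:} $\theta_T$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
Let $K_0=2\Lambda k=O(d\Lambda^{9/2}/\eps)$. \ExactIHM\ has an implementation with the following properties.
\begin{enumerate}
\item For either level $\tau$, it is $(\eps,\delta)$-DP with respect to $(X,Y)$.
\item Let $\tau=\tau_-$. For every dataset, with probability at least $1-\delta$ the output is a $K$-solution for
\[
K=K_0+\min\{m_{\tau_-/16}(X),\ 256\,dk\}.
\]
\item Let $\tau=\tau_+$. If $X$ has leverages at most $\tau_+/16$ and $\mu_k(X)\le1/8$, then for every $Y$, with probability at least $1-\delta$ the output is a $K_0$-solution.
\item It runs in time $\Ot(\nnz(X)+d^\omega)$.
\end{enumerate}
\end{thm}

\noindent\textbf{Proof Sketch}\quad The reweighting in iteration $t$ acts like a change of the responses by at most $2s_t$ per row and $2ks_t$ in total. Low coherence ensures that this moves each fitted value by at most $s_t/4$. The intervals $[r_{t,i}-s_t,r_{t,i}+s_t]$ are therefore nested. Since $a_{t,i}$ is the point of this interval nearest to zero, it moves monotonically away from zero. Averaging the weights of the increments then turns the last update into the normal equations of a single weighted problem. The full proof is in Appendix~\ref{app:main}.

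\medskip
The condition in part 3 holds for random designs, however ill-conditioned.

\begin{cor}\label{cor:gauss}
Let the $x_i$ be independent draws from $\N(0,\Sigma)$, for any $\Sigma\succ0$ scaled so that $\operatorname{tr}\Sigma\le1/(C_0\Lambda)$. Let $Y\in[-1,1]^n$ be arbitrary, possibly chosen after seeing $X$. If $n\ge C_0\Lambda\sqrt d\,K_0$, then with probability at least $1-2\delta$ the output $\widehat\theta$ at level $\tau_+$ is a $K_0$-solution, and
\[
\|X(\widehat\theta-\theta^\star)\|^2\le\Ot\Big(\frac d{\eps n}\Big)\max_{|J|\le K_0+d}\ \sum_{i\in J}(y_i-x_i^\top\theta^\star)^2+2n\nu^2 .
\]
\end{cor}

\paragraph{Comparison to Existing Literature.}
For bounded residuals the bound in Corollary~\ref{cor:gauss} is $\Ot(d^2/(\eps^2n))$, the known minimax cost of privacy \citep{cwz21}. The bound for IHM reaches this value only when $\lambda_{\min}(X^\top X)$ is of order $n/d$. \citet{issp} reach it for any conditioning, in time $\Ot(nd^{\omega-1}+nd/\eps)$. \citet{abmt25} obtain the optimal sample complexity for Gaussian data in polynomial time. Both need fewer rows than we do, and neither gives \eqref{eq:alldirections}.

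The difference can be arbitrarily large. Let half of the rows equal $z_1$ and half equal $z_2$, for unknown linearly independent $z_1,z_2\in\R^2$. Let the responses be $\pm1$ on the first half and $\pm\eta$ on the second, and take $\lambda$ and $\nu$ negligible. Then $z_2^\top\theta(w)$ is a weighted mean over the second half, so our error in this direction is $\Ot(\eta/(\eps n))$. Noise of shape $(X^\top X)^{-1}$ calibrated to the largest residual gives error of order $1/(\eps n)$, whatever $\eta$ is.

Deletion-based benchmarks have been studied for means \citep{dkss23} and for real-valued statistics \citep{fdy22,lrss25,blms26}. \citet{kmmst25} privately solve consistent linear systems after discarding polynomially many equations. Geometrically shrinking clipping levels appear in \citet{coinpress} and \citet{vtj22}. There the level stops at the scale of the data, whereas the running total lets us continue below it.

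\subsection{Lower Bounds}

\begin{thm}\label{thm:lower}
Let $\eps\le1/10$, $\delta\le\eps/10$ and $\nu\le1/(8n)$, and let $n$ be a multiple of $2d$. Consider an $(\eps,\delta)$-DP algorithm that succeeds with probability at least $2/3$ on every dataset with leverages at most $2d/n$.
\begin{enumerate}
\item If $n\ge d/\eps$ and success means returning a $K$-solution, then $K\ge d/(160\eps)$.
\item If $n\ge d^2/\eps$ and success means returning $\sum_iw_ix_ix_i^\top$ to entrywise error $\nu$, for some $w\in[0,1]^n$ with $\sum_i(1-w_i)\le K$, then $K\ge\binom d2/(160\eps)$.
\end{enumerate}
\end{thm}

The proof is a group privacy argument, given in Appendix~\ref{app:rest}. Thus $K_0$ is optimal up to logarithmic factors, and it cannot be attained by releasing reweighted sufficient statistics.

\subsection{Other Losses}

\begin{thm}\label{thm:smooth}
Fix a constant $\kappa\ge1$. Let $\phi(z;y)$ be differentiable in $z$, with $|\phi'(0;y)|\le1$ and all difference quotients of $\phi'(\cdot\,;y)$ in $[1/\kappa,1]$. Assume that $\phi'$ can be evaluated in unit time. Define $K$-solutions using the minimizer $\theta(w)$ of $\sum_iw_i\phi(x_i^\top\theta;y_i)+\frac\lambda2\|\theta\|^2$. There is an $(\eps,\delta)$-DP algorithm that runs in time $\Ot(\nnz(X)+d^\omega)$ and, on every dataset, returns with probability at least $1-\delta$ a $K$-solution for
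\[
K=\Ot(d/\eps)+\min\{m_{\tau'}(X),\ \Ot(d^2/\eps)\},\qquad\text{where }\tau'=\widetilde\Theta(\eps/d).
\]
\end{thm}

This covers expectile regression, and the logistic loss continued quadratically outside a fixed range of predictions. The proof is in Appendix~\ref{app:rest}.

\section{Discussion and Future Work}

For tall least-squares problems, privacy can cost nothing more than the loss of $\Ot(d/\eps)$ rows and logarithmic factors in time. The algorithm uses only polylogarithmically many rows of Gaussian sketches. It exploits sparsity and adapts to the data, two of the directions proposed by \citet{fastmix}.

The main open question is whether $K=\Ot(d/\eps)$ is possible for every design. Our argument needs the deleted rows to have little effect on each fitted value, and this fails when a few rows dominate a direction. Also, a $K$-solution is not always preferable in excess loss: if deleting $K$ rows moves the fit a long way, the bound for IHM can be smaller. Finally, we have not optimized the constants or the powers of $\Lambda$, and we make no claim about practical performance.

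\appendix

\section{Auxiliary Lemmas}\label{app:aux}

\subsection{Proof of Lemma~\ref{lem:hull}}
Let $\theta=\theta(w)$. The weights $w'$ with $\theta(w')=\theta$ form the polytope
\[
\Big\{w'\in[0,1]^n:\ \sum_iw'_i(y_i-x_i^\top\theta)x_i=\lambda\theta\Big\}.
\]
Take a vertex that minimizes $\sum_i(1-w_i')$. It has at most $K$ zeros. There are $d$ equality constraints, so it has at most $d$ fractional entries.

Now vary a single weight $w_i$. Let $\theta^0$ and $H_0$ be the solution and the regularized Gram matrix at $w_i=0$. By the Sherman--Morrison formula,
\[
\theta(w)=\theta^0+\frac{w_i}{1+w_i\,x_i^\top H_0^{-1}x_i}\,(y_i-x_i^\top\theta^0)\,H_0^{-1}x_i .
\]
The fraction is increasing in $w_i$, so $\theta(w)$ lies on the segment between its values at $w_i=0$ and $w_i=1$. Applying this to each fractional entry in turn places $\theta$ in the stated convex hull. \qed

\subsection{Proof of Lemma~\ref{lem:comp}}
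Take two close Gaussians in either order, and change coordinates so that the first has identity covariance. The second has covariance $I+hzz^\top$ with $\|z\|=1$ and $|h|\le2\rho$. The difference $m$ of the means satisfies $\|m\|^2\le2\rho^2$. Let $2\le\alpha\le1/(4\rho)$. The divergence is \citep{gil13}
\[
D_\alpha=\frac\alpha2\,m^\top(I+\alpha hzz^\top)^{-1}m+\frac{\alpha\log(1+h)-\log(1+\alpha h)}{2(\alpha-1)}\le\alpha\|m\|^2+\alpha h^2\le6\alpha\rho^2,
\]
where we used $x-x^2\le\log(1+x)\le x$ for $|x|\le1/2$.

Let $\mathbb P$ and $\mathbb Q$ be the laws of the sequence on $D$ and $D'$. Let $\mathbb Q^*$ draw each release as on $D'$ until the first bad prefix, and as on $D$ afterwards. Take $\alpha=1+2\Lambda/\eps\le3\Lambda/\eps$. By composition, both divergences between $\mathbb P$ and $\mathbb Q^*$ are at most $6\alpha N\rho^2\le\eps/2$. Since $\log B\le\Lambda$, these two laws satisfy the $(\eps,1/B)$-DP inequality in both directions.

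In particular, $\mathbb Q^*$ produces a bad prefix with probability at most $(e+1)/B$. This bounds the total variation distance between $\mathbb Q$ and $\mathbb Q^*$. Replacing $\mathbb Q^*$ by $\mathbb Q$ gives an additive term of at most $(1+e+e^2)/B\le12/B$ in either direction. \qed

\section{Proof of Theorem~\ref{thm:mix}}\label{app:mix}

We first analyze all algorithms with exact linear solves. Appendix~\ref{app:time} then gives implementations within total variation distance $1/B$ of them.

Let $\mathcal E$ be the event that every round of \Weigh\ is accurate, and that each scalar Gaussian named in Appendices~\ref{app:mixacc} and~\ref{app:acc} is at most $3\sqrt\Lambda$ conditional standard deviations in magnitude. When $q_i>0$, the ratio $\widehat q_i/q_i$ is conditionally an average of $30\Lambda$ squared standard Gaussians. By the Chernoff bound it leaves $[1/2,2]$ with probability at most $2e^{-30\Lambda/11}\le2B^{-3}$. Each Gaussian condition also fails with probability at most $2B^{-3}$. There are $O((n+d)\Lambda^2)$ conditions, so $\Pr(\mathcal E)\ge1-1/B$ on every dataset.

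\subsection{Proof of Lemma~\ref{lem:weigh}}
Initially $q_i\le B^{-6}/\gamma\le\tau$. The matrix $A$ never decreases in the semidefinite order. In an accurate round, a row that increases $u_i$ has $q_i\le\tau/4$ beforehand, and hence $q_i\le\tau$ afterwards. For every other row $q_i$ does not increase. This proves the invariant.

Say that a row \emph{stalls} in a round if $\widehat q_i>\tau/8$. Such a row has $q_i>\tau/16$. Since $\sum_ic_iq_i\le d$, in every round
\begin{equation}\label{eq:stall}
\sum_{i\text{ stalls}}c_i\le16d/\tau .
\end{equation}
A row that ends with $u_i<1$ doubled its scale fewer than $3\Lambda$ times, so it stalled more than $3\Lambda$ times.

For part 1, such a row has $c_i=1$. The total share starts at $nB^{-3}\le1$, and by \eqref{eq:stall} it grows by at most $16d/\tau$ in each of the $6\Lambda$ rounds.

For part 2, \eqref{eq:stall} allows at most $96d\Lambda/\tau$ stalls in total, so at most $32d/\tau$ rows end with $u_i<1$. Next let $S$ be a set of rows such that $X_S$ has leverages at most $\tau/16$. If no row of $S$ has stalled yet, they all have the same scale $u\le1$, and $A\succeq u^2(\lambda I+X_S^\top X_S)$. Then $q_i\le\tau/16$ for $i\in S$, so none of them stalls in the next round either. By induction every row of $S$ ends with $u_i=1$. \qed

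\subsection{Differential Privacy}\label{app:mixdp}
Let $D'$ be $D$ with row $j$ replaced by zero. Call a prefix good if all of its completed rounds are accurate for $D$. Given a prefix, the state $(u_i,c_i)$ is a function of $v_i$ alone. The states of all rows $i\ne j$ are thus the same on $D$ and $D'$, and the matrix on $D'$ is $A'=A-c_ju_j^2v_jv_j^\top$.

After a good prefix, Lemma~\ref{lem:weigh} gives $(1-\tau)A\preceq A'\preceq A$. For any level $\tau\le\rho$, the laws $\N(0,A^{-1})$ and $\N(0,A'^{-1})$ are therefore close. The last release of \AdaMix\ has covariance $\sigma^2A$ or $\sigma^2A'$. Its two means differ by $u_j(1-c_j/2)v_j$, whose $(\sigma^2A)^{-1}$-norm is at most $\sqrt{\tau_0}/\sigma=\rho$. These laws are also close, and Lemma~\ref{lem:comp} gives $(\eps,12/B)$-DP.

\subsection{Accuracy}\label{app:mixacc}
We show that \eqref{eq:mix} holds on $\mathcal E$. Let $\gamma=B^{-4}$, and write the noise in the last release as $A\mathsf z$ with $\mathsf z\sim\N(0,\sigma^2A^{-1})$. Expanding $A$ gives
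\[
A\mathsf z=e+\sum_ic_iu_i\zeta_iv_i,\qquad\text{where } e=\gamma\mathsf z\text{ and }\zeta_i=u_iv_i^\top\mathsf z .
\]
Each $\zeta_i$ is Gaussian with standard deviation at most $\sigma\sqrt{\tau_0}$, and each coordinate of $e$ is Gaussian with standard deviation at most $\sigma\sqrt\gamma$. By \eqref{eq:params},
\begin{equation}\label{eq:sigma}
3\sqrt\Lambda\,\sigma=\frac1{2\sqrt{\tau_0}} .
\end{equation}
Hence $|\zeta_i|\le1/2$ and $\|e\|\le B^{-2}\sqrt{d/\tau_0}\le1/B$.

The output is $\sum_iw_iv_i+e$ with $w_i=u_i(1-c_i/2+c_i\zeta_i)\in[u_i(1-c_i),u_i]$. By Lemma~\ref{lem:weigh}, either $u_i=1$ or $c_i=1$, and in both cases $1-w_i\le c_i$. So $\sum_i(1-w_i)\le1+96d\Lambda/\tau_0\le k$.

\subsection{Runtime}\label{app:time}
We never form $A=\gamma I+M^\top M$. Here $M$ is a row rescaling of the input, so it is at least as sparse. The vector $M^\top\mathsf g+\sqrt\gamma\,\xi$ has law $\N(0,A)$, and multiplying it by $A^{-1}$ gives a draw from $\N(0,A^{-1})$. We perform each such solve by Proposition~\ref{prop:solver} with $\eta=B^{-C}$, for a large constant $C$. We also add independent $\N(0,\eta I)$ noise to every release.

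Fix any prefix. The covariance of the next release has eigenvalues in $[B^{-O(1)},B^{O(1)}]$. Before the extra noise, the computed vector is within $\eta B^{O(1)}$ of the exact one, except with probability $B^{-3}$. After the extra noise is added to both, their laws are within total variation distance $B^{-3}+\sqrt\eta\,B^{O(1)}$. The extra noise changes the law of the exact release by at most $\eta B^{O(1)}$. Summing over the $O(\Lambda^3)$ releases, the implementation is within total variation distance $1/B$ of the exact algorithm.

It is therefore $(\eps,16/B)$-DP and fails with probability at most $2/B$, and $16/B\le\delta$. Each release takes $O(1)$ solves and matrix--vector products, which gives the stated time. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Differential Privacy}\label{app:dp}
Define $D'$ and good prefixes as in Appendix~\ref{app:mixdp}. The vectors $\theta_t$ and $b_t$ are functions of the releases. Given the releases, every quantity indexed by $i$ depends only on row $i$. By Line~\ref{line:inc}, the inputs to \AdaMix\ always have norm at most $1$, and the input of a zero row is zero. So Appendix~\ref{app:mixdp} covers every release except those in Line~\ref{line:step}.

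Consider that line after a good prefix. Drop the index $t$, mark quantities on $D'$ with a prime, and let $E$ be the projection radius. We have $H'=H-\bar x_j\bar x_j^\top$ and $\bar x_j^\top H^{-1}\bar x_j\le\tau\le\rho$, so the covariances satisfy the conditions for closeness. Subtracting the equations that define $\Delta$ and $\Delta'$ gives
\[
H(\Delta-\Delta')=(r_j-a_j-\bar x_j^\top\Delta')\,\bar x_j .
\]
Since $|r_j-a_j|\le s$, it follows that $\|\Delta-\Delta'\|_H\le\sqrt\tau\,s+\tau\|\Delta'\|_H$.

Let $L(z)=\max\{E,\|z\|_H\}$. This function is $1$-Lipschitz in the $H$-norm, and
\[
\Pi_H(\Delta;E)-\Pi_H(\Delta';E)=\frac{E}{L(\Delta')}\Big(\Delta-\Delta'+\frac{L(\Delta')-L(\Delta)}{L(\Delta)}\,\Delta\Big).
\]
The right side has $H$-norm at most $2E\|\Delta-\Delta'\|_H/L(\Delta')\le2\sqrt\tau\,s+2\tau E$. The vectors $\Pi_H(\Delta';E)$ and $\Pi_{H'}(\Delta';E)$ are positive multiples of $\Delta'$, and their $H$-norms differ by at most $E((1-\tau)^{-1/2}-1)\le\tau E$. So the two means are at $H$-distance at most
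\begin{equation}\label{eq:sens}
2\sqrt\tau\,s+3\tau E .
\end{equation}
For $E=4\sqrt k\,s$ and $\tau\le\tau_+$, this is at most $(0.1+0.3)\sqrt{\tau_0}\,s\le\rho\sigma s$. The two laws are therefore close.

There are $180\Lambda^2(T+1)+2T\le625\Lambda^3$ releases, so Lemma~\ref{lem:comp} gives $(\eps,12/B)$-DP. This argument uses no assumption on the design.

\subsection{Accuracy}\label{app:acc}
We work on $\mathcal E$. By Lemma~\ref{lem:weigh}, $\bar X$ has leverages at most $\tau$. In part 2 this gives $\mu_k(\bar X)\le k\tau_-=1/8$. In part 3 the same lemma gives $\bar X=X$, so again $\mu_k(\bar X)\le1/8$. For $t\ge-1$ define
\[
\theta_t^\circ=H^{-1}\big(b_t+\bar X^\top(\bar Y-a_t)\big),\qquad h_{t+1}=\theta_{t+1}-\theta_t^\circ .
\]
Substituting $r_t=\bar Y-\bar X\theta_t$ shows that $\theta_t+\Delta_t=\theta_t^\circ$ for $t\ge0$.

\paragraph{Step 1: The residuals move slowly.}
We prove by induction on $t\le T$ that
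\begin{equation}\label{eq:ind}
\|h_t\|_H\le\sqrt k\,s_t,\qquad\|\bar Xh_t\|_\infty\le s_t/8,\qquad\|r_t-r_{t-1}\|_\infty\le s_t\quad(\text{the last for }t\ge1),
\end{equation}
where $r_T=\bar Y-\bar X\theta_T$. For $t=0$ we have $h_0=-H^{-1}\bar X^\top\bar Y$, so $\|\bar Xh_0\|_\infty\le\|h_0\|_H\le\sqrt n=s_0/8$.

Assume \eqref{eq:ind} for some $t<T$. The number $a_{t,i}$ is the point of $I_{t,i}=[r_{t,i}-s_t,r_{t,i}+s_t]$ nearest to zero. We have $a_0=0$. For $t\ge1$, \eqref{eq:ind} and $s_{t-1}=2s_t$ show that $I_{t,i}\subseteq I_{t-1,i}$ and that each endpoint moves by at most $2s_t$. Hence $\|a_t-a_{t-1}\|_\infty\le2s_t$, and Line~\ref{line:inc} does not clip. By \eqref{eq:mix},
\begin{equation}\label{eq:ledger}
b_t-b_{t-1}=\sum_iw_{t,i}(a_{t,i}-a_{t-1,i})\,\bar x_i+e_t,
\end{equation}
where $w_t\in[0,1]^n$, $\sum_i(1-w_{t,i})\le k$ and $\|e_t\|\le2s_t/B$. In particular, $\|e_t\|_{H^{-1}}\le s_t/16$.

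Put $f_i=(1-w_{t,i})(a_{t,i}-a_{t-1,i})$. Then $\|f\|_\infty\le2s_t$, $\|f\|_1\le2ks_t$ and $\|f\|\le2\sqrt k\,s_t$. Moreover,
\[
\Delta_t=\theta_t^\circ-\theta_{t-1}^\circ-h_t=-H^{-1}\bar X^\top f+H^{-1}e_t-h_t .
\]
We have $\|H^{-1}\bar X^\top f\|_H\le\|f\|$. The $\ell_\infty$ and $\ell_1$ bounds on $f$ give $\|\bar XH^{-1}\bar X^\top f\|_\infty\le2s_t\mu_k(\bar X)$. Therefore
\[
\|\Delta_t\|_H\le2\sqrt k\,s_t+\frac{s_t}{16}+\sqrt k\,s_t\le4\sqrt k\,s_t,\qquad\|\bar X\Delta_t\|_\infty\le\frac{s_t}4+\frac{s_t}{16}+\frac{s_t}8=\frac{7s_t}{16}.
\]

So the projection in Line~\ref{line:step} does nothing, and $h_{t+1}$ is the Gaussian noise of that line. Each coordinate of $H^{1/2}h_{t+1}$ has standard deviation $\sigma s_t$, and each $\bar x_i^\top h_{t+1}$ has standard deviation at most $\sigma s_t\sqrt\tau$. By \eqref{eq:sigma},
\begin{equation}\label{eq:noise}
\|h_{t+1}\|_H\le\frac{s_t}2\sqrt{d/\tau_0}\le\sqrt k\,s_{t+1},\qquad\|\bar Xh_{t+1}\|_\infty\le\frac{s_t}2\sqrt{\tau/\tau_0}\le\frac{s_{t+1}}8 .
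\end{equation}
Finally, $\|r_{t+1}-r_t\|_\infty=\|\bar X(\Delta_t+h_{t+1})\|_\infty\le s_t/2=s_{t+1}$. This completes the induction.

\paragraph{Step 2: One weight for each row.}
The intervals $I_{t,i}$ are nested in $t$, so their points nearest to zero never change sign and never decrease in magnitude. Thus, for each $i$, all nonzero increments $a_{t,i}-a_{t-1,i}$ have the same sign. Write $a=a_{T-1}$ and define
\[
\bar w_i=\sum_{t=0}^{T-1}w_{t,i}\,\frac{a_{t,i}-a_{t-1,i}}{a_i}\quad\text{if }a_i\ne0,\qquad\bar w_i=1\quad\text{otherwise}.
\]
In the first case $\bar w_i$ is a convex combination of the $w_{t,i}$. In the second, all increments of row $i$ are zero. So $\bar w_i\in[0,1]$ and $1-\bar w_i\le\sum_t(1-w_{t,i})$, which gives $\sum_i(1-\bar w_i)\le Tk=K_0$. Summing \eqref{eq:ledger} over $t$,
\begin{equation}\label{eq:total}
b_{T-1}=\sum_i\bar w_ia_i\bar x_i+e,\qquad\|e\|\le32\sqrt n/B .
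\end{equation}

\paragraph{Step 3: The normal equations.}
Since $\theta_T=\theta^\circ_{T-1}+h_T$, we have $\bar X^\top r_T-\lambda\theta_T=\bar X^\top a-b_{T-1}-Hh_T$. Together with \eqref{eq:total}, this gives
\begin{equation}\label{eq:normal}
\sum_i\bar w_ir_{T,i}\bar x_i-\lambda\theta_T=\sum_i(1-\bar w_i)(a_i-r_{T,i})\,\bar x_i-e-Hh_T .
\end{equation}
Here $|a_i-r_{T,i}|\le3s_T$, $\|Hh_T\|\le\sqrt{2nk}\,s_T$ and $s_T=8\sqrt n/B^2$. As $n,k\le B^2$, the right side has norm at most $68n/B\le\lambda\nu$.

Let $w_i=\bar w_iu_i^2$. The left side of \eqref{eq:normal} equals $(\lambda I+\sum_iw_ix_ix_i^\top)(\theta(w)-\theta_T)$. Hence $\|\theta_T-\theta(w)\|\le\nu$. Moreover, $\sum_i(1-w_i)\le K_0+|\{i:u_i<1\}|$. Lemma~\ref{lem:weigh} bounds the last term as required in parts 2 and 3.

\subsection{Runtime}
We use the implementation of Appendix~\ref{app:time}. Every matrix $M$ that occurs is a row rescaling of $X$. The only new computation is $\Pi_H(\Delta_t;E)$. By the projection identity in Appendix~\ref{app:dp}, a relative error $\eta$ in $\Delta_t$ changes it by at most $2E\eta=\eta B^{O(1)}$ in the $H$-norm. The argument of Appendix~\ref{app:time} therefore applies. It gives $(\eps,\delta)$-DP, failure probability at most $\delta$, and a total of $O(\Lambda^3)$ solves and matrix--vector products. \qed

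\section{Remaining Proofs}\label{app:rest}

\subsection{Proof of Corollary~\ref{cor:gauss}}
Let $K=K_0+d$, $H=\lambda I+X^\top X$ and $H_{-j}=H-x_jx_j^\top$. By the standard tail bounds for norms and singular values of Gaussian matrices, and a union bound, the following hold with probability at least $1-\delta/2$ for all $i,j$ and all $|J|\le K$:
\[
\|x_i\|\le1,\qquad x_i^\top\Sigma^{-1}x_i=O(d\Lambda),\qquad H_{-j}\succeq\tfrac n2\Sigma,\qquad\|X_J\Sigma^{-1/2}\|^2=O(K\Lambda).
\]
These imply $P_{ii}=O(d\Lambda/n)$ and $\|P_{JJ}\|=O(K\Lambda/n)\le1/2$.

For $i\ne j$, the Sherman--Morrison formula gives $|P_{ij}|\le|x_i^\top H_{-j}^{-1}x_j|$. Given all rows except $j$, the last inner product is Gaussian. Whenever $H_{-j}\succeq\frac n2\Sigma$, its variance is at most $(2/n)^2x_i^\top\Sigma^{-1}x_i$. So, outside a further event of probability $\delta/2$, we have $|P_{ij}|=O(\sqrt d\,\Lambda/n)$ for all $i\ne j$. Then $\mu_k(X)=O(k\sqrt d\,\Lambda/n)$. Since $d/\tau_+=O(k\sqrt d)$, the assumption on $n$ gives both conditions of Theorem~\ref{thm:main}(3).

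Let $r=Y-X\theta^\star$ and $S=[n]\setminus J$. The Woodbury identity gives $\theta_S-\theta^\star=-H^{-1}X_J^\top(I-P_{JJ})^{-1}r_J$. Hence $\|X(\theta_S-\theta^\star)\|^2\le4\|P_{JJ}\|\,\|r_J\|^2$. Lemma~\ref{lem:hull} and convexity finish the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Let $h=\lfloor1/(10\eps)\rfloor$, so that $h\ge\max\{1,1/(20\eps)\}$. For part 1, let $D$ contain $n/d$ copies of each standard basis vector. In each of these $d$ groups, $h$ marked rows have response $1$ and the others have response $0$. Let $D_l$ be $D$ with the marked rows of group $l$ replaced by zero. All of these datasets have leverages at most $2d/n$.

On $D_l$, the $l$th coordinate of $\theta(w)$ is zero for every $w$. So $|\widehat\theta_l|\le\nu$ with probability at least $2/3$. By group privacy, this event has probability at least $\frac23e^{-h\eps}-h\delta>0.59$ on $D$. The number of coordinates for which it occurs is at most $d$ and has mean above $0.59d$. It is therefore at least $d/4$ with probability above $0.45$.

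With positive probability this happens and the algorithm also succeeds, with some weights $w$. For each such coordinate $\theta(w)_l\le2\nu$, so the marked rows of group $l$ have total weight at most $2\nu(n+\lambda)\le1/2$. Thus $K\ge\frac d4(h-\frac12)\ge d/(160\eps)$.

For part 2, take $n/(2d)$ copies of each basis vector $\mathbf e_l$. Add $h$ marked copies of $(\mathbf e_l+\mathbf e_{l'})/\sqrt2$ for each pair $l<l'$, and pad with zero rows. Entry $(l,l')$ of $\sum_iw_ix_ix_i^\top$ is half the total weight of the marked rows of that pair. The same argument now applies with $\binom d2$ groups. \qed

\subsection{Proof of Theorem~\ref{thm:smooth}}
We modify Algorithm~\ref{alg:main}. Let $C_0$ depend on $\kappa$, divide $\rho$ by $2\sqrt\kappa$, and define $\tau_0,\sigma,k$ from it by \eqref{eq:params}. Set
\[
T=\lceil4\kappa\Lambda\rceil,\qquad s_t=8\sqrt n\Big(1-\frac1{2\kappa}\Big)^t,\qquad R_t=8\kappa^2\sqrt k\,s_t,\qquad\tau=\frac1{48^2\kappa^6k},
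\]
and use the projection radius $2R_t$. Let $\psi_i(z)=-u_i\phi'(z/u_i;y_i)$, which is decreasing and $1$-Lipschitz. In Line~\ref{line:split}, set $r_{t,i}=\psi_i(\bar x_i^\top\theta_t)$, and let $a_{t,i}$ be the point nearest to zero of the interval $\psi_i(J_{t,i})$, where $J_{t,i}=[\bar x_i^\top\theta_t-s_t,\bar x_i^\top\theta_t+s_t]$.

We still have $|r_{t,i}-a_{t,i}|\le s_t$, and \eqref{eq:sens} is at most $3\sqrt\tau\,s_t\le\rho\sigma s_t$. Lemma~\ref{lem:comp} now allows $2500\kappa\Lambda^3$ releases, which is enough. Privacy and runtime follow as before.

For accuracy, let $\Psi(\theta)=\lambda\theta-\sum_i\psi_i(\bar x_i^\top\theta)\bar x_i$. This is the gradient of a strongly convex function, so we may define $\theta_t^\circ$ by $\Psi(\theta_t^\circ)=b_t-\bar X^\top a_t$. Then $H\Delta_t=\Psi(\theta_t^\circ)-\Psi(\theta_t)$. For any $\theta,\theta'$,
\begin{equation}\label{eq:secant}
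\Psi(\theta)-\Psi(\theta')=G(\theta-\theta')\qquad\text{for a symmetric }G\text{ with }H/\kappa\preceq G\preceq H .
\end{equation}

We claim that on $\mathcal E$ the intervals $J_{t,i}$ are nested and $\|\theta_t-\theta_{t-1}^\circ\|_H\le R_t$. For $t=0$, \eqref{eq:secant} gives $\|\theta_{-1}^\circ\|_H\le\kappa\sqrt n\le R_0$. Assume the claim up to $t$. Then $\|a_t-a_{t-1}\|_\infty\le2s_t$, so \eqref{eq:ledger} holds. As in Step 1, $\|\Psi(\theta_t^\circ)-\Psi(\theta_{t-1}^\circ)\|_{H^{-1}}\le3\sqrt k\,s_t$. By \eqref{eq:secant},
\[
\|\Delta_t\|_H\le\|\theta_t-\theta_t^\circ\|_H\le\Big(1+\frac3{8\kappa}\Big)R_t,\qquad\|\theta_t+\Delta_t-\theta_t^\circ\|_H\le\Big(1-\frac1\kappa\Big)\|\theta_t-\theta_t^\circ\|_H\le\Big(1-\frac5{8\kappa}\Big)R_t .
\]
So the projection does nothing. As in \eqref{eq:noise}, the noise has $H$-norm at most $\sqrt k\,s_t\le R_t/(8\kappa)$. Hence $\|\theta_{t+1}-\theta_t^\circ\|_H\le R_{t+1}$. Also $\|\bar X(\theta_{t+1}-\theta_t)\|_\infty\le3\sqrt\tau R_t=s_t-s_{t+1}$, so $J_{t+1,i}\subseteq J_{t,i}$. This proves the claim.

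The intervals $\psi_i(J_{t,i})$ are nested as well, so Step 2 applies and gives $\sum_i(1-\bar w_i)\le Tk$. Identity \eqref{eq:normal} holds with $Hh_T$ replaced by $\Psi(\theta_T)-\Psi(\theta^\circ_{T-1})$. Since $s_T\le8\sqrt n/B^2$, its right side has norm $O(\kappa^2n/B)\le\lambda\nu$. Its left side is minus the gradient at $\theta_T$ of the objective with weights $w_i=\bar w_iu_i^2$. That objective is $\lambda$-strongly convex, so $\|\theta_T-\theta(w)\|\le\nu$. Lemma~\ref{lem:weigh} gives the bound on $K$ with $\tau'=\tau/16$. \qed

\end{document}
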